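# Minority Takeover in Majority Dynamics: Degree Four Is the Threshold on Random Regular Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the degrees $d\ge3$ for which a well-placed minority can force consensus under synchronous majority dynamics on a large random $d$-regular graph, when tied nodes keep their state. For every fixed $d\ge4$, with high probability some configuration of magnetization at most $-c/\sqrt d$ reaches the $+1$ consensus within $p_0$ steps. Here $c>0$ and $p_0$ are absolute constants, and the order $1/\sqrt d$ is optimal even with unlimited time. This proves the existence of the minority takeover that Jankola, Behrens, Koller and Zdeborová predicted with the cavity method. For $d=3$, which they left open, takeover is impossible on every $3$-regular graph.

For small degrees the proof is a non-constructive second moment argument, which needs no computer assistance. For sufficiently large $d$ we also give a linear-time local algorithm that finds a minority winning in two steps. It works on random regular graphs and on all regular graphs of girth at least nine.

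## 1 Introduction

Let $G=(V,E)$ be a $d$-regular graph on $n$ nodes. A configuration $\mathbf x\in\{\pm1\}^V$ has magnetization $m(\mathbf x)=\frac1n\sum_i x_i$. In one step of *majority dynamics*, all nodes compute their local fields $h_i^t=\sum_{j\in\partial i}x_j^t$ and move to

$$
x_i^{t+1}=\begin{cases}\operatorname{sign}(h_i^t)&\text{if }h_i^t\ne0,\\ x_i^t&\text{if }h_i^t=0.\end{cases}
$$

Let $m_G^*(p)$ be the least magnetization of an initial configuration $\mathbf x^0$ for which $\mathbf x^p\equiv+1$. It is non-increasing in $p$, with limit $m_G^*(\infty)$. A negative value means that a minority can take over the whole graph.

Jankola, Behrens, Koller and Zdeborová [1] studied $m_G^*(p)$ on the uniformly random $d$-regular graph $G_{n,d}$. Their cavity computation predicts negative values for $d\ge4$, and their algorithm found such configurations in experiments with $d=4,5,6$. For $d=3$, a tentative extrapolation allowed negative values for $p\ge13$, and they posed this case as an open problem. We answer the underlying question:

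> *For which degrees can a minority force consensus, and by what margin?*

Throughout, $d$ is fixed, and "whp" means with probability tending to one as $n\to\infty$ with $dn$ even.

- **Theorem 1.** *There are absolute constants $c>0$ and $p_0$ such that, for every $d\ge4$, whp $G=G_{n,d}$ satisfies*
$$-\frac4{\sqrt d}\le m_G^*(\infty)\le m_G^*(p_0)\le-\frac c{\sqrt d}.$$

- **Theorem 2.** *Every simple $3$-regular graph on $n$ nodes has $m_G^*(\infty)\ge2/n$.*

- **Theorem 3.** *There are $c'>0$ and $d_0$ such that, for $d\ge d_0$, every $d$-regular graph of girth at least nine has $m_G^*(2)\le-c'/\sqrt d$. A randomized linear-time algorithm finds such a configuration whp, both on these graphs and on $G_{n,d}$.*

The main result is the upper bound in Theorem 1, which covers every degree from four on. We do not optimize the constants. In particular, we do not obtain the value $p_0=3$ suggested by [1].

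Section 2 discusses earlier work. Section 3 reduces the existence of good initializations to an entropy inequality. Section 4 proves the lower bounds and constructs winning minorities for each $d\ge4$. Section 5 presents the algorithm and completes the proof of Theorem 1. The longer derivations are in the appendices.

## 2 Related work

**Dynamic monopolies.** A set of $+1$ nodes that forces consensus is called a dynamic monopoly [2]. Specially built graphs have monopolies of constant size [3]. For random regular graphs and expanders, the rigorous results we know of are lower bounds [4, 5, 6]. They give $m_G^*(\infty)\ge-O(1/\sqrt d)$, so the lower bound in Theorem 1 is known up to its constant. They do not decide the sign of $m_G^*$. Auletta et al. [7] turn minorities into majorities in a different model, in which updates are sequential and their order can be chosen.

Jeger and Zehmakan [8] bound *monotone* monopolies, those in which no node ever changes from $+1$ to $-1$. In degrees three and four these contain at least half of the nodes, so our construction for $d=4$ cannot be monotone. Theorem 2 is elementary. It can also be deduced by applying [8, Theorem 2.1] to the bipartite double cover and using the classical lower bound on decycling sets of cubic graphs.

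**Cohesive sets.** A set is cohesive if each of its nodes has at least half of its neighbors inside it. Ban and Linial [9] showed that every regular graph has a cohesive set of at most $n/2+1$ nodes. For $d\ge5$ we need a cohesive half whose complement is eroded by the dynamics. Bisections into two cohesive sets have been studied by second moment methods on dense graphs and at large degree [10, 11].

**The cavity method and the second moment.** The predictions of [1] use the backtracking dynamical cavity method [12], and [1] suggests the annealed entropy as a route to proofs. Our Lemma 5 adapts the typicality criterion of Backhausz, Bordenave and Szegedy [13]. The combination of a weak second moment bound with concentration goes back to Frieze [14].

We need two additions to that criterion. Only positively correlated pairs of solutions have to be examined, in the spirit of the positivity of overlaps in spin glasses. Also, a sparse set of small subgraphs may follow a different law from the rest of the graph.

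## 3 Planted initializations and a second moment criterion

### 3.1 Repair and concentration

We use the pairing model, in which $dn$ half-edges are matched uniformly and neighbors are counted with multiplicity. It is simple with probability bounded away from zero, and conditionally on this it is $G_{n,d}$ [15]. Let $M_p(G)=n(1+m_G^*(p))/2$ be the least number of $+1$ nodes that win in $p$ steps.

The dynamics preserves the coordinatewise order. Setting the ball of radius $p$ around a node to $+1$ keeps that node at $+1$ up to time $p$. So if a configuration with $k$ plus nodes leaves $j$ minus nodes at time $p$, then

$$M_p(G)\le k+d^{p+1}j.\tag{1}$$

**Lemma 4.** *Fix $p$ and $s$. If $M_p\le sn$ with probability at least $e^{-o(n)}$ in the pairing model, then whp $M_p(G_{n,d})\le sn+o(n)$.*

*Proof.* Switch two edges of the pairing, and set the new radius-$p$ balls around their endpoints to $+1$. Up to time $p$, the new trajectory dominates the old one. A switching therefore changes $M_p$ by at most $K=4d^{p+1}$. By [15, Theorem 2.19], $\mathbb P(|M_p-\mathbb EM_p|\ge t)\le2\exp(-t^2/(dnK^2))$. This forces $\mathbb EM_p\le sn+o(n)$, and the claim follows. ∎

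### 3.2 Block models

**Blocks.** We first reveal part of the pairing: either no edges, or each edge independently with a small probability. The components of the revealed graph are the *blocks*. The $N$ unpaired half-edges are the *stubs*, and they are still matched uniformly. The proportions of nodes in blocks of each isomorphism type converge in probability to a distribution on finite trees.

**States.** Let $\mathcal L$ be a finite set of labels with an involution $\ell\mapsto\bar\ell$. Let $\nu_0$ be a fully supported law on $\mathcal L$ that is invariant under the involution. A *block model* gives each block an independent random state from a finite set, with a law that depends only on the type of the block. The state assigns labels to the stubs of the block. We require that *the label of each individual stub has law $\nu_0$*.

**The tree process.** Take the block and state of a uniformly random node, in the limit $n\to\infty$. To each stub with label $\ell$, attach independently the block and state of a uniformly random stub conditioned to have label $\bar\ell$. Continuing in this way gives a labeled $d$-regular tree.

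A *local rule* assigns an initial spin to each node. It may use the states within a bounded distance and independent uniform marks on the nodes.

**The criterion.** A *coupling* is a law $\nu$ on $\mathcal L^2$ that has both marginals $\nu_0$ and is invariant under $(\ell,\ell')\mapsto(\bar\ell,\bar\ell')$. Fix a finite, possibly empty, family $\mathcal G$ of functions $\mathcal L\to[-1,1]$. A coupling is *positive* if

$$\mathbb E_\nu[g(\ell)g(\ell')]\ge(\mathbb E_{\nu_0}g)^2\qquad\text{for all }g\in\mathcal G.$$

For two independent assignments of states $\xi,\xi'$, let $\nu_{\xi\xi'}$ be the empirical law of the pairs of labels on the stubs. The criterion is that, for every positive coupling $\nu$ and every sequence $\nu_n\to\nu$,

$$\mathbb P(\nu_{\xi\xi'}=\nu_n)\le\exp\Big(-\frac N2\,\mathrm{KL}(\nu\|\nu_0^{\otimes2})+o(n)\Big).\tag{2}$$

**Lemma 5.** *Suppose that (2) holds for all revealed graphs in an event of probability bounded away from zero. Suppose that a local rule on the tree process makes the root $+1$ at time $0$ with probability $s$, and $-1$ at time $p$ with probability $y$. Then whp*
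$$M_p(G_{n,d})\le(s+d^{p+1}y+o(1))\,n.$$

The proof is in Appendix A.

## 4 Results for Minority Takeover on Random Regular Graphs

### 4.1 Lower bounds

*Proof of Theorem 2.* Suppose that the dynamics reaches the $+1$ consensus. Let $T_t$ be the set of minus nodes at time $t$, and assume $T_0\neq\emptyset$. Form a bipartite graph $H$ on disjoint copies of $T_0$ and $T_1$ by joining nodes that are adjacent in $G$.

If $H$ had a cycle, one side of the cycle would be $-1$ at all even times and the other side at all odd times. So $H$ is a forest. A node outside $T_1$ has at most one neighbor in $T_0$. Counting the half-edges of $T_0$ gives

$$3|T_0|\le(|T_0|+|T_1|-1)+(n-|T_1|).$$

Thus $2|T_0|\le n-1$. As $n$ is even, $|T_0|\le n/2-1$. ∎

*Proof of the lower bound in Theorem 1.* By Friedman's theorem [16], whp every nontrivial adjacency eigenvalue has absolute value at most $2\sqrt{d-1}+o(1)\le 2\sqrt d$. The local fields of any configuration with magnetization $m<0$ then have mean $dm$ and variance at most $v=4d(1-m^2)$.

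By Cantelli's inequality, at most a fraction $v/(v+d^2m^2)$ of the fields are nonnegative. This fraction is at most $(1+m)/2$ when $4(1-m)^2\le dm^2$, which holds for $m\le-4/\sqrt d$. From such a value the magnetization never increases. ∎

### 4.2 Degrees $d\ge5$

**The model.** We plant a cohesive half and leave its complement as random as possible. No edges are revealed. The state of a node is $(\sigma,\tau_1,\dots,\tau_d)$, where $\sigma$ is its spin and the $\tau_j$ are the spins of its neighbors. Stub $j$ has label $(\sigma,\tau_j)$, and the involution swaps the two coordinates.

For $d\ne6$, let

$$\mu(\tau)=2^{-d}\big(1+\operatorname{sign}(\tau_1+\dots+\tau_d)\big),\qquad \operatorname{sign}(0)=0.$$

For $d=6$, let $\mu$ be the exchangeable law that has $3$, $4$ or $5$ plus signs with probabilities $\frac12,\frac25,\frac1{10}$. In both cases $\mu$ has at least $k=\lceil d/2\rceil$ plus signs. Put $\lambda=\mathbb E_\mu\tau_1$ and $q=(1+\lambda)/2$.

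Under the state law $\gamma$, the spin $\sigma$ is uniform. Given $\sigma=+1$, the vector $\tau$ has law $\mu$. Given $\sigma=-1$, the $\tau_j$ are independent with mean $-\lambda$. Hence $\nu_0(\sigma,\tau)=(1+\lambda\sigma\tau)/4$. We take

$$\mathcal G=\{\sigma,\ \mathbf 1[\sigma=\tau=+1],\ \tau\,\mathbf 1[\sigma=+1]\}.$$

**Proposition 6.** *Let $P$ be a law of a pair of states that is invariant under simultaneous permutations of the stubs. If the law $\nu$ of the pair of labels on one stub is a positive coupling, then*
$$\mathrm{KL}(P\|\gamma^{\otimes2})\ge\frac d2\,\mathrm{KL}(\nu\|\nu_0^{\otimes2}).$$

This is the central estimate, and it is proved in Appendix B. It implies (2) by the method of types. Indeed, an empirical law $P$ of pairs of states has probability at most $\exp(-n\,\mathrm{KL}(P\|\gamma^{\otimes2}))$, and there are polynomially many such laws. Averaging $P$ over permutations does not increase the divergence, and compactness lets us pass to the limit $\nu_n\to\nu$.

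**The dynamics.** Start the tree process from $\mathbf x^0=\sigma$. The plus nodes stay $+1$ forever. A node that is $-1$ at time $t+1$ was therefore $-1$ initially, and has at least $k-1$ children that are $-1$ at time $t$.

The children of a minus node are independently minus with probability $q$. Define

$$y_0=q,\qquad y_{t+1}=q\,T(y_t),\qquad T(y)=\mathbb P\big(\mathrm{Bin}(d-1,y)\ge k-1\big).$$

Iterating the necessary condition above shows that the root is $-1$ at time $t+1$ with probability at most $dy_t$. Appendix C.2 shows that

$$q\,T(y)<y\qquad\text{for }0<y\le q.\tag{3}$$

Hence $y_t\to0$. Since $k\ge3$, we have $T(y)\le d^2y^2$, so the convergence is doubly exponential.

**Going below one half.** Call a plus node *spare* if it and all its plus neighbors have at least $k+1$ plus neighbors. Spare nodes have positive density. Change to $-1$ every spare node whose mark is the largest within distance two. This lowers the density of plus nodes to some $s<1/2$.

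The changed nodes return to $+1$ after one step. Any other plus node loses at most one plus neighbor, and only if it had at least $k+1$. Thus $\mathbf x^1\ge\sigma$, and the root is $-1$ at time $p$ with probability at most $dy_{p-2}$. For large $p$ we have $s+d^{p+2}y_{p-2}<1/2$. By Lemma 5, there are $p(d)$ and $c(d)>0$ such that

$$m^*_{G_{n,d}}(p(d))\le-c(d)\quad\text{whp}.\tag{4}$$

### 4.3 Degree $d=4$

In degree four every monochromatic cycle is stable, so a random complement would survive. We first construct a monotone takeover at density exactly $1/2$. We then insert rare non-monotone pieces that lower the density.

**Anchors and followers.** The labels are $\mathsf c,\mathsf o,\mathsf i$, for cycle, out and in. The involution fixes $\mathsf c$ and swaps $\mathsf o$ with $\mathsf i$. With equal probability a node is an *anchor*, with labels $(\mathsf c,\mathsf c,\mathsf o,\mathsf o)$, or a *follower*, with labels $(\mathsf o,\mathsf i,\mathsf i,\mathsf i)$. The labels are in uniformly random order. Thus $\nu_0(\mathsf c,\mathsf o,\mathsf i)=(\frac14,\frac38,\frac38)$.

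Anchors start at $+1$ and followers at $-1$. Anchors stay $+1$ because each has two anchor neighbors. A follower becomes $+1$ for good once the three neighbors across its $\mathsf i$ labels have done so.

For a law $\nu$ on $\mathcal L^2$, let $\psi=(\nu/\nu_0^{\otimes2})^{1/2}$. For a block $b$, let

$$Z_b(\psi)=\mathbb E\prod_{j}\psi(\ell_j,\ell_j'),$$

where $j$ runs over the stubs of $b$, and $\ell,\ell'$ come from two independent states.

**Lemma 7.** *There is $c_1>0$ such that a single-node block satisfies $Z(\psi)\le1-c_1\|\psi-1\|_\infty^2$ for every coupling $\nu$.*

*Proof.* By symmetry and the marginal constraints, $\psi$ takes four values:

- $A$ on $\mathsf{oo}$ and $\mathsf{ii}$;
- $B$ on $\mathsf{oi}$ and $\mathsf{io}$;
- $K$ on $\mathsf{cc}$;
- $E$ on the pairs with exactly one $\mathsf c$.

Write $A^2=1+\alpha$ and $E^2=1-e$. The marginal constraints give $K^2=1+3e$ and $B^2=1-\alpha+2e/3$. Summing over the anchor–anchor, mixed and follower–follower cases,

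$$4Z=\frac{K^2A^2+4KAE^2+E^4}{6}+E^2(B^2+AB)+\frac{A^4+3A^2B^2}{4}.$$

Using $2KA\le K^2+A^2$ and $2AB\le A^2+B^2$ and expanding, we get

$$4Z\le4-\frac{3\alpha^2-10\alpha e+11e^2}{6}.$$

The quadratic form is positive definite, and $\|\psi-1\|_\infty\le\|\psi^2-1\|_\infty\le3\max(|\alpha|,|e|)$. ∎

**Rare blocks do not affect the criterion.** Reveal each edge with probability $\varepsilon$. Give single nodes the law above. Give larger blocks *any* laws under which each stub label has law $\nu_0$. We claim that (2) holds for small $\varepsilon$, with $\mathcal G=\emptyset$.

Suppose that $b$ has $k_b$ stubs. We have $\psi\le e^{\psi-1}$, and $\mathbb E_{\nu_0^{\otimes2}}\psi\le1$ by Cauchy–Schwarz. Hoeffding's lemma, applied to the bounded variable $\sum_j(\psi(\ell_j,\ell_j')-1)$, gives

$$Z_b(\psi)\le\exp\big(k_b^2\|\psi-1\|_\infty^2/2\big).$$

Block sizes are dominated by a subcritical branching process. So with probability at least $1/3$ there are at least $n/2$ single nodes, and $\sum k_b^2\le C\varepsilon n$ over the larger blocks, where $C$ is absolute. Fix $\varepsilon$ with $C\varepsilon\le c_1$.

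Let $\nu_n$ converge to a coupling and let $\psi_n$ correspond to $\nu_n$. Lemma 7 and continuity give $\prod_bZ_b(\psi_n)\le e^{o(n)}$. On the event $\nu_{\xi\xi'}=\nu_n$, the product of $\psi_n$ over all stubs equals $\exp(\frac N2\mathrm{KL}(\nu_n\|\nu_0^{\otimes2}))$. Markov's inequality now gives (2).

**A special state.** A labeling of all half-edges of a tree block is *valid* if every node is an anchor or a follower and every internal edge carries labels $\ell,\bar\ell$. Extending the single-node law from node to node gives a law $\gamma_0$ with full support on the valid labelings. Under $\gamma_0$, every node has the single-node law.

We use $\gamma_0$ on all tree blocks except those of one shape. The blocks with cycles contain $o(n)$ nodes, and their stubs get independent labels.

The exceptional shape $\mathcal T$ has ten nodes: a center, three middle nodes adjacent to the center, and two leaves attached to each middle node. It has one additional *special state*:

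- Each leaf is an anchor, with stub labels $(\mathsf c,\mathsf c,\mathsf o)$.
- Each middle node starts at $-1$, and its stub has label $\mathsf o$.
- The center starts at $+1$, and its stub has label $\mathsf o$.

A middle node has three plus neighbors at time $0$, so it is $+1$ at time $1$. Its two anchors then keep it at $+1$. The center may turn to $-1$ at time $1$, but it is $+1$ from time $2$ on.

In a valid labeling of $\mathcal T$, the number of plus nodes is

$$5+\tfrac14(\#\mathsf o-\#\mathsf i),\tag{5}$$

where labels are counted on the stubs. For the special state, (5) equals $7.5$, but there are only $7$ plus nodes. To use this saving we must preserve the law of each stub label.

**Lemma 8.** *If a sum $\sum_j\varphi_j(\ell_j)$ over the stubs of $\mathcal T$ is constant on valid labelings, then each $\varphi_j$ is constant.*

*Proof.* Consider first a single node, and normalize $\varphi_j(\mathsf o)=0$. Comparing follower states shows that $\varphi_j(\mathsf i)$ does not depend on $j$. Comparing anchor states shows the same for $\varphi_j(\mathsf c)$. Comparing the two kinds gives $\varphi_j=\kappa\phi$, where $\phi(\mathsf o,\mathsf i,\mathsf c)=(0,2,3)$.

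In $\mathcal T$, the two sides of an internal edge can be labeled independently once its labels are fixed. The partial sum over either side is therefore a function of the label on that edge. Applying the single-node case to these partial sums gives a coefficient $\kappa_v$ at each node $v$. For an internal edge $vw$, the function $\kappa_v\phi(\ell)+\kappa_w\phi(\bar\ell)$ is constant. Hence $2\kappa_w=2\kappa_v=3\kappa_v+3\kappa_w$, and all coefficients vanish. ∎

By Lemma 8 and linear duality, there is a signed measure $\chi$ of total mass one on the valid labelings that has the same single-stub marginals as the special state. For small $\eta>0$,

$$\gamma_{\mathcal T}=\gamma_0+\eta\,(\delta_{\rm special}-\chi)$$

is a probability law under which each stub label has law $\nu_0$. By (5), its expected number of plus nodes is $5-\eta/2$. Blocks of shape $\mathcal T$ have positive density, so the tree process has plus density $s_0<1/2$.

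**Consensus in bounded time.** Give anchors height $0$. In a special block, give the middle nodes height $1$ and the center height $2$. The height of a follower is one more than the largest height across its $\mathsf i$ labels. A node of height $j$ is $+1$ from time $j$ on.

All heights are finite almost surely. To see this, explore backwards across an $\mathsf i$ stub, entering the next block through an $\mathsf o$ stub. The offspring are those $\mathsf i$ stubs of that block from which following the $\mathsf o$ labels leads to the entry stub. Every $\mathsf i$ stub of a block leads to exactly one $\mathsf o$ stub, so the mean number of offspring is $\nu_0(\mathsf i)/\nu_0(\mathsf o)=1$. There are no offspring when the entry node is an anchor. This critical branching process dies out.

Let $f_j$ be the density of nodes of height $j$. Since $\sum_jf_j=1$, we have $\liminf_j jf_j=0$. Choose $p\ge2$ such that

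$$s_0+\sum_{j>p}f_j+pf_{p+1}<\tfrac12.$$

Set every node of height greater than $p$ to $+1$. From each node of height $p+1$, choose a path of strictly decreasing heights to an anchor, and set its at most $p$ interior nodes to $+1$. This is a local rule with plus density below $1/2$.

A node of height greater than $p$ is a follower. It has a higher neighbor across its $\mathsf o$ label, and a neighbor whose height is exactly one less. So the anchors and the newly set nodes span a subgraph of minimum degree at least two, and they stay $+1$ forever. All other nodes are $+1$ by time $p$. Lemma 5 with $y=0$ proves (4) for $d=4$.

## 5 A Local Algorithm for Large Degrees

One step never suffices for takeover, since consensus at time $1$ requires $dn\,m(\mathbf x^0)=\sum_ih_i^0\ge0$. The following algorithm achieves takeover in two steps by directing votes to the neighborhoods where the outcome is close. Its parameter $\varepsilon>0$ is a small absolute constant.

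**Algorithm 1.**

1. Each node $v$ is independently *free* with probability $\varepsilon$, and then $\zeta_v=0$. Otherwise $\zeta_v$ is a uniform sign.
2. Each node $w$ draws $U_w$ uniformly from $[0,1]$. It issues the request $r_w=+1$ if $|\sum_{v\in\partial w}\zeta_v|+U_w\le\theta_d$, and $r_w=-1$ otherwise. Here $\theta_d$ is the median of the same quantity with $d-1$ summands.
3. A free node takes the majority of its neighbors' requests, with ties broken by a fair coin. Any other node takes the spin $\zeta_v$.
4. Each node is reset to $-1$ independently with probability $\varepsilon/(2\sqrt d)$.
5. Run two steps of the dynamics. For each node that is then $-1$, set the initial spins within distance two of it to $+1$.

The output always reaches consensus in two steps, and the running time is linear in $n$.

*Proof of Theorem 3.* Call $u$ *good* if the non-backtracking walks of length at most four from $u$ end at distinct nodes. All nodes are good when the girth is at least nine. In $G_{n,d}$, whp all but $o(n)$ nodes are good.

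Let $\mathbf x$ be the configuration after step 4, and let $u$ be good. If $u$ is free, the requests it receives are independent fair signs. Hence $\mathbb Ex_u=-\varepsilon/(2\sqrt d)$.

Condition on $\zeta_u$. The sums $H_w=\sum_{v\in\partial w\setminus u}x_v$ for $w\in\partial u$ are then independent. Given also $U_w$ and the values of $\zeta$ on $\partial w$, the free nodes of $\partial w\setminus u$ receive independent spins in step 3, with mean $(1+o_d(1))\,r_w\sqrt{2/(\pi d)}$. By the central limit theorem, as $d\to\infty$, $H_w/\sqrt d$ converges in law to

$$H=Y+\varepsilon\sqrt{2/\pi}\,\operatorname{sign}(z_0-|Z|)-\varepsilon/2,\qquad Y=\sqrt{1-\varepsilon}\,Z+\sqrt\varepsilon\,Z'.$$

Here $Z,Z'$ are independent standard Gaussians and $z_0$ is the median of $|Z|$. With $\kappa=\sqrt{2/\pi}-1/2>0$,

$$\mathbb P(H>0)\ge\mathbb P(Y>-\kappa\varepsilon)-\mathbb P(|Y|\le2\varepsilon,\ |Z|>z_0)=\frac12+\frac{\kappa\varepsilon}{\sqrt{2\pi}}-o(\varepsilon).$$

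The subtracted probability is $o(\varepsilon)$ because its event forces $|Z'|$ to be at least of order $\varepsilon^{-1/2}$.

Fix a small $\varepsilon$. There is $\beta>0$ such that $\mathbb P(H_w\ge2\mid\zeta_u)\ge\frac12+\beta$ for all large $d$. If $H_w\ge2$, then $w$ is $+1$ at time $1$. By Hoeffding's inequality, $u$ is $-1$ at time $2$ with probability at most $e^{-2\beta^2d}$.

Repairs at good nodes thus raise the expected magnetization by at most $2d^3e^{-2\beta^2d}$, which is below $\varepsilon/(4\sqrt d)$ for large $d$. The output has expected magnetization at most $-\varepsilon/(4\sqrt d)$, up to an $o(1)$ error on $G_{n,d}$. Each output spin depends only on a bounded neighborhood, so the variance is $O(1/n)$. Take $c'=\varepsilon/5$. ∎

*Proof of the upper bound in Theorem 1.* Use Theorem 3 for $d\ge d_0$, and (4) for the finitely many degrees $4\le d<d_0$. Take the largest of the times and the smallest of the constants. ∎

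## 6 Conclusion and Future Work

For $d\ge3$, a minority can take over a random $d$-regular graph exactly when $d\ge4$. Its largest possible deficit is of order $n/\sqrt d$, and a bounded number of steps achieves this order.

Several predictions of [1] remain unproved. These include takeover in three steps for every $d\ge4$, the exact values of $m_G^*(p)$, and the proposed hard phase. Our proof also gives no efficient algorithm for $4\le d<d_0$, although the experiments in [1] suggest that one exists.

## References

1. M. Jankola, F. Behrens, C. Koller, L. Zdeborová. Minority takeover in majority dynamics: searching for rare initializations via the history passing algorithm. arXiv:2512.16021.
2. D. Peleg. Size bounds for dynamic monopolies. *Discrete Appl. Math.* 86 (1998).
3. E. Berger. Dynamic monopolies of constant size. *J. Combin. Theory Ser. B* 83 (2001).
4. E. Mossel, J. Neeman, O. Tamuz. Majority dynamics and aggregation of information in social networks. arXiv:1207.0893.
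5. B. Gärtner, A. N. Zehmakan. Majority model on random regular graphs. arXiv:1711.07423.
6. A. N. Zehmakan. Opinion forming in Erdős–Rényi random graph and expanders. arXiv:1805.12172.
7. V. Auletta, I. Caragiannis, D. Ferraioli, C. Galdi, G. Persiano. Minority becomes majority in social networks. arXiv:1402.4050.
8. C. Jeger, A. N. Zehmakan. Dynamic monopolies in reversible bootstrap percolation. arXiv:1805.07392.
9. A. Ban, N. Linial. Internal partitions of regular graphs. arXiv:1307.5246.
10. D. Minzer, A. Sah, M. Sawhney. On perfectly friendly bisections of random graphs. *Ann. Probab.* 52 (2024).
11. Y. Dandi, D. Gamarnik, L. Zdeborová. Maximally-stable local optima in random graphs and spin glasses: phase transitions and universality. Preprint (2023).
12. F. Behrens, B. Hudcová, L. Zdeborová. Backtracking dynamical cavity method. *Phys. Rev. X* 13 (2023).
13. Á. Backhausz, C. Bordenave, B. Szegedy. Typicality and entropy of processes on infinite trees. arXiv:2102.02653.
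14. A. Frieze. On the independence number of random graphs. *Discrete Math.* 81 (1990).
15. N. Wormald. Models of random regular graphs. In *Surveys in Combinatorics* (1999).
16. J. Friedman. A proof of Alon's second eigenvalue conjecture and related problems. *Mem. Amer. Math. Soc.* 195 (2008).
17. T. Motzkin, E. Straus. Maxima for graphs and a new proof of a theorem of Turán. *Canad. J. Math.* 17 (1965).
18. R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press (2014).

## A Proof of Lemma 5

Fix revealed graphs that satisfy (2) and whose block frequencies converge. Let $\Omega$ be a set of assignments $\xi$, of probability $1-o(1)$, on which the frequencies of types and states converge to their expected limits.

For each $\xi\in\Omega$, correct $o(n)$ stub labels so that $\ell$ and $\bar\ell$ occur equally often, and an even number of times if $\ell=\bar\ell$. Write $G\sim\xi$ if the matching of the stubs pairs each corrected label $\ell$ with $\bar\ell$. Define

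$$L(G)=\mathbb E_\xi\left[\frac{\mathbf 1[\xi\in\Omega,\ G\sim\xi]}{\mathbb P(G\sim\xi\mid\xi)}\right].$$

**First moment.** Given $G\sim\xi$, the label classes are matched uniformly. With probability $1-o(1)$, the exploration of a bounded neighborhood of a random node meets no corrected stub and no block twice. Its law therefore converges to that of the tree process.

By (1), $\mathbb E[M_p\mid G\sim\xi]\le(s+d^{p+1}y+o(1))n$. Fix $\eta>0$ and let $\mathcal E$ be the event $M_p\le(s+d^{p+1}y+\eta)n$. By Markov's inequality, $\mathbb E[L\mathbf 1_{\mathcal E}]$ is bounded away from zero.

**Reduction to positive couplings.** For $g\in\mathcal G$, let $v_g(\xi)$ be the vector with entries $g(\ell_j)-\mathbb E_{\nu_0}g$, indexed by the stubs. Its squared norm is at most $4N$. Call $\xi,\xi'$ *opposed* if $\langle v_g(\xi),v_g(\xi')\rangle<-\delta N$ for some $g$.

The squared norm of a sum is nonnegative, so at most $1+4/\delta$ assignments can be pairwise opposed through the same $g$. By Ramsey's theorem, every family of pairwise opposed assignments has size at most some $R=R(\delta,|\mathcal G|)$.

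The Motzkin–Straus theorem [17] states that, in a graph with clique number at most $R$, two independent samples from any law on the vertices are equal or non-adjacent with probability at least $1/R$. Hence, for every $G$, the pairs that are not opposed contribute at least $L(G)^2/R$ to the double sum $L(G)^2$. Let $\delta\to0$ so slowly that $R=e^{o(n)}$.

**Second moment.** By Stirling's formula, a labeling with empirical law $\beta$ is consistent with a uniform matching with probability $\exp(-\frac N2H(\beta)+O(\log n))$, unless this is impossible. Here $H$ is the Shannon entropy. Apply this to single labels and to pairs of labels. The ratio

$$\frac{\mathbb P(G\sim\xi,\ G\sim\xi')}{\mathbb P(G\sim\xi)\,\mathbb P(G\sim\xi')}$$

vanishes unless $\nu_{\xi\xi'}$ is within $o(1)$ of a coupling. It is always at most $\exp(\frac N2\mathrm{KL}(\nu_{\xi\xi'}\|\nu_0^{\otimes2})+o(n))$.

There are polynomially many values of $\nu_{\xi\xi'}$. For contributing pairs that are not opposed, all limit points of these values are positive couplings. Thus (2) gives $\mathbb EL^2\le e^{o(n)}$, and

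$$\mathbb P(\mathcal E)\ge\frac{(\mathbb E[L\mathbf 1_{\mathcal E}])^2}{\mathbb EL^2}\ge e^{-o(n)}.$$

Average over the revealed graph, apply Lemma 4, and let $\eta\to0$. ∎

## B Proof of Proposition 6

### B.1 Properties of $\mu$

Let $\Lambda=d\lambda^2/(1+\lambda^2)$ and

$$R(t)=\mathbb E_{\mu\otimes\mu}\prod_{j=1}^d(1+t\tau_j\tau_j')=\sum_{U\subseteq[d]}\Big(\mathbb E_\mu\prod_{j\in U}\tau_j\Big)^2t^{|U|}.$$

Appendix C.1 gives a constant $b\ge0$ with

$$b\le d/16,\qquad \Lambda+b\le3/4,\tag{6}$$

such that

$$\log\frac{R(t)}{(1+\lambda^2t)^d}\le b\,(r-\lambda^2)^2\quad\text{whenever } r=\frac{t+\lambda^2}{1+\lambda^2t}\in[0,1].\tag{7}$$

We also need that every exchangeable law $Q$ on $\{\pm1\}^d$ satisfies

$$\mathrm{KL}(Q\|\mu)\ge d\,\mathrm{KL}(Q_1\|\mu_1),\tag{8}$$

where the subscript denotes a one-coordinate marginal.

To see this, consider the number of plus signs under $\mu$. Its density with respect to $\mathrm{Bin}(d,q)$ is log-concave with interval support, so it exceeds one on an interval. The two laws have the same mean. Subtracting from a convex function its chord over that interval shows that its expectation under $\mu$ is at most its binomial expectation. Apply this to exponential functions in the variational inequality $\mathrm{KL}(Q\|\mu)\ge\mathbb E_Qf-\log\mathbb E_\mu e^f$, with $f$ linear. This gives (8).

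### B.2 Reduction to one edge

Mixing $P$ with $\gamma^{\otimes2}$ and using continuity, we may assume that $\nu$ has full support. Write $X=(\sigma,\sigma')$ and $Y=(\tau_1,\tau_1')$, so that $\nu$ is a symmetric law of $(X,Y)$. Name the four values

$$A=(+,+),\quad B=(+,-),\quad C=(-,+),\quad D=(-,-).$$

Let $\rho=\mathbb E\sigma\sigma'$ and $r=\mathbb E[\tau_1\tau_1'\mid X=A]$. Both $A$ and $D$ have probability $a=(1+\rho)/4$. Positivity gives

$$\rho\ge0,\qquad \nu(A,A)\ge1/16,\qquad r\ge0.\tag{9}$$

Let $I(\rho)\ge\rho^2/2$ be the divergence of the law of $X$ from the uniform law. Let $J_X$ be the divergence between the conditional laws of $Y$ given $X$ under $\nu$ and under $\nu_0^{\otimes2}$. Then

$$I_e:=\mathrm{KL}(\nu\|\nu_0^{\otimes2})=I(\rho)+\mathbb EJ_X.$$

Given $X\ne A$, the divergence of $P$ from $\gamma^{\otimes2}$ is at least $dJ_X$. This follows from the chain rule: use (8) for a copy whose reference law is $\mu$, and superadditivity and convexity for a copy whose reference law is a product.

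Given $X=A$, we keep only the agreement variables $\tau_j\tau_j'$. Split $J_A=J'+J''$, where $J'$ is the divergence of the law of $\tau_1\tau_1'$ and $J''$ is the conditional divergence given $\tau_1\tau_1'$. Apply the variational inequality with $f=\sum_j\log(1+t\tau_j\tau_j')$, where $t$ corresponds to $r$ as in (7). The divergence given $X=A$ is then at least $dJ'-b(r-\lambda^2)^2$. Altogether,

$$F:=\mathrm{KL}(P\|\gamma^{\otimes2})-\frac d2I_e\ \ge\ \frac d2(I_e-2aJ'')-(d-1)I(\rho)-ab(r-\lambda^2)^2.\tag{10}$$

We must show that $F\ge0$.

### B.3 A reference law with the same overlap

Define

$$\nu^*=\nu_0^{\otimes2}\cdot\frac{(1+\theta\sigma\sigma')(1+\theta\tau_1\tau_1')}{1+\lambda^2\theta^2},\qquad\text{where }\ \rho=\frac{\theta(1+\lambda^2)}{1+\lambda^2\theta^2},\quad 0\le\theta\le\rho.$$

This law is symmetric and has the same $X$-marginal as $\nu$. A star denotes a quantity computed under $\nu^*$. Direct calculation gives

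$$0\le r^*-\lambda^2=\frac{\theta(1-\lambda^4)}{1+\lambda^2\theta}\le\rho,\qquad \nu^*(A,A)=\frac{(1+\lambda)^2(1+\theta)^2}{16(1+\lambda^2\theta^2)}\ge a^2.\tag{11}$$

The last inequality uses $4a=(1+\theta)(1+\lambda^2\theta)/(1+\lambda^2\theta^2)$. Moreover, $\mathbb E^*\sigma\tau_1=\mathbb E^*\sigma'\tau_1'=\lambda+\omega$, where

$$\omega=\frac{\lambda\theta^2(1-\lambda^2)}{1+\lambda^2\theta^2},\qquad d\omega^2\le\Lambda\rho^4.\tag{12}$$

Since $\log(\nu^*/\nu_0^{\otimes2})$ has the same mean under $\nu$ and $\nu^*$,

$$I_e=\mathrm{KL}(\nu\|\nu^*)+\mathrm{KL}(\nu^*\|\nu_0^{\otimes2}).$$

Under $\nu_0^{\otimes2}$, the signs $s=\sigma\sigma'$ and $s'=\tau_1\tau_1'$ are uniform with correlation $\lambda^2$. Two-function hypercontractivity [18] gives $\mathbb E f(s)f(s')\le\|f\|_{1+\lambda^2}^2$. Taking $f(s)=(1+\rho s)^{1/(1+\lambda^2)}$ in the variational inequality yields

$$\mathrm{KL}(\nu^*\|\nu_0^{\otimes2})\ge\frac{2I(\rho)}{1+\lambda^2}.\tag{13}$$

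Now group the entries of $\nu$ as

$$x=\nu(A,A),\quad y=\nu(A,D),\quad z=\nu(D,D),\quad \alpha=\nu(A,\{B,C\}),\quad\delta=\nu(D,\{B,C\}),$$
$$u=\nu(B,B)+\nu(C,C),\qquad v=2\nu(B,C),\qquad w=x+y=a-\alpha.$$

For any such mass $g$, put $K_g=g\log(g/g^*)-g+g^*\ge0$. By the log-sum inequality, merging masses does not increase the sum of the $K_g$.

Given $X=A$ and $\tau_1\tau_1'$, the laws $\nu^*$ and $\nu_0^{\otimes2}$ agree. Hence $aJ''=\sum_YK_{\nu(A,Y)}-K_w-K_\alpha$. In $\mathrm{KL}(\nu\|\nu^*)$, each off-diagonal entry of row $A$ occurs twice. Dropping $K_z$, we obtain

$$\mathrm{KL}(\nu\|\nu^*)-2aJ''\ge-K_x+2(K_w+K_\alpha)+2K_\delta+K_u+K_v.\tag{14}$$

Pinsker's inequality gives $K_w+K_\alpha\ge a(r-r^*)^2/2$. By (11), $(r-\lambda^2)^2\le\frac43\rho^2+4(r-r^*)^2$. As $a\le1/2$ and $b\le d/16$,

$$ab(r-\lambda^2)^2\le\tfrac23b\rho^2+\tfrac d2(K_w+K_\alpha).$$

Substituting this bound, (13) and (14) into (10) gives

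$$F\ge(1-\Lambda)I(\rho)-\tfrac23b\rho^2+\tfrac d2\,\Gamma,\qquad \Gamma=-K_x+K_w+K_\alpha+2K_\delta+K_u+K_v.\tag{15}$$

### B.4 The negative term

It remains to compensate for $-K_x$. Write $\Delta g=g-g^*$ and $\bar g=(g+2g^*)/3$. We use

$$\frac{(\Delta g)^2}{2\bar g}\le K_g\le\frac{(\Delta g)^2}{g^*+\min(g,g^*)}.\tag{16}$$

Indeed, $K_g=(\Delta g)^2\int_0^1\frac{1-t}{g^*+t\Delta g}\,dt$, so the lower bound is Jensen's inequality. The upper bound is immediate for $g\ge g^*$. For $g<g^*$ it is the inequality $\log s\le2(s-1)/(s+1)$ with $s=g/g^*$.

The marginals of $\nu$ give $y=a-\alpha-x$, $z=x+\alpha-\delta$ and $x+z-2y+u-v=\lambda$. The same relations hold for $\nu^*$ with $\lambda+\omega$ in place of $\lambda$. Subtracting,

$$4\Delta x=-3\Delta\alpha+\Delta\delta-\Delta u+\Delta v-\omega.\tag{17}$$

By (16), $2\Gamma\ge Q-2K_x$, where

$$Q=\frac{(\Delta\alpha)^2}{\bar\alpha(1-\bar\alpha/a)}+\frac{2(\Delta\delta)^2}{\bar\delta}+\frac{(\Delta u)^2}{\bar u}+\frac{(\Delta v)^2}{\bar v}.$$

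Since $\bar\alpha+\bar\delta+\bar u+\bar v=1-2a$,

$$9\bar\alpha(1-\bar\alpha/a)+\bar\delta/2+\bar u+\bar v\le1-2a+8\bar\alpha-9\bar\alpha^2/a\le1-2a+\tfrac{16}9a\le1.$$

Suppose that $\rho>0$, and set $\kappa=(16a^2-1)/2=\rho(2+\rho)/2$. Cauchy–Schwarz applied to (17) gives $16(\Delta x)^2\le(1+\kappa)(Q+\omega^2/\kappa)$. By (9), (11) and (16),

$$2K_x\le\frac{2(\Delta x)^2}{a^2+1/16}=\frac{16(\Delta x)^2}{1+\kappa}\le Q+\frac{\omega^2}{\kappa}.$$

With (12), this yields

$$\frac d2\,\Gamma\ge-\frac{\Lambda\rho^3}{2(2+\rho)}\ge-\frac{\Lambda\rho^2}6.$$

If $\rho=0$, then $\omega=0$ and the same argument gives $\Gamma\ge0$. In both cases, (15) and (6) give

$$F\ge\rho^2\Big(\frac{1-\Lambda}2-\frac{2b}3-\frac\Lambda6\Big)=\frac{2\rho^2}3\Big(\frac34-\Lambda-b\Big)\ge0.\qquad∎$$

## C Verification of the constants

For $d\ne6$, put $j=\lfloor d/2\rfloor$. Then $\lambda=\binom{2j}j4^{-j}$, and the Wallis inequalities state that

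$$\frac1{\pi(j+1/3)}\le\lambda^2\le\frac1{\pi(j+1/4)}.\tag{18}$$

Monotonicity claims in $j$ below follow from $\lambda_{j+1}/\lambda_j=(2j+1)/(2j+2)$.

For $d=6$ we have $\lambda=1/5$. The weights of a single vector with $3$, $4$ or $5$ plus signs are $\frac1{40},\frac2{75},\frac1{60}$. They are log-concave, as used in (8).

### C.1 Conditions (6) and (7)

Note that $r-\lambda^2=t(1-\lambda^4)/(1+\lambda^2t)$, and that $r\in[0,1]$ means $t\in[-\lambda^2,1]$. Put $W=d\lambda^2<1$.

**The case $d\ne6$.** By (18), $\Lambda\le2/\pi$. We show that (7) holds with $b=0.113$, which then satisfies (6).

The sign function is odd, so $R(t)-1$ contains only odd powers of $t$. Its coefficients are nonnegative, and the linear one is $W$. By Parseval's identity their sum is $S=1$ for odd $d$ and $S=1-\lambda$ for even $d$.

For $t\le0$, we get $R(t)\le1+Wt\le(1+\lambda^2t)^d$. For $0\le t\le1$,

$$R(t)-(1+\lambda^2t)^d\le e_dt^3,\qquad e_d=S-W-\tfrac12W(W-\lambda^2).$$

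By (18), $W\ge2/\pi+\lambda^2/3$ for odd $d$, and $W\ge2/\pi-\lambda^2$ for even $d$. Bound $W+W^2/2$ below by its tangent at $2/\pi$, and use $\lambda\le35/128$ in the even case. In both cases this gives

$$e_d\le1-2/\pi-2/\pi^2<0.161.$$

Since $t/(1+\lambda^2t)^{d-2}\le1/(1+(d-2)\lambda^2)$, condition (7) holds as soon as

$$b\ge\frac{\max(e_d,0)}{(1+(d-2)\lambda^2)(1-\lambda^4)^2}.$$

The denominator increases along odd degrees and along even degrees. It exceeds $1.46$ for $d=7$ and $1.43$ for $d=8$, and $0.161/1.43<0.113$. For $d=5$, the denominator exceeds $1$ and $e_5=203/2048<0.1$.

**The case $d=6$.** Here $W=0.24$, $\Lambda=3/13$ and $R(1)=64(\frac1{80}+\frac4{375}+\frac1{600})<1.59$. Therefore

$$R(t)\le1+Wt+0.35t^2\le(1+\lambda^2t)^6+0.35t^2.$$

As $1+\lambda^2t\ge1-\lambda^4$, condition (7) holds with $b=0.36>0.35/(1-\lambda^4)^6$. This value satisfies (6).

### C.2 Condition (3)

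**The case $d\ne6$.** The function $T$ is convex up to $y_*=(k-2)/(d-2)<1/2$ and concave afterwards. Let $\ell$ be its tangent at $1/2$. It suffices to show that $\ell(0)\le0$ and $\ell(q)<1$. Indeed, on $[y_*,q]$ we then have

$$T(y)/y\le\ell(y)/y\le\ell(q)/q<1/q,$$

and $T(y)/y$ is increasing on $(0,y_*]$.

For $d=2j+1$ with $j\ge2$, the tangent is $\ell(y)=\frac{1+\lambda}2+2j\lambda(y-\frac12)$. So $\ell(0)=\frac12-(j-\frac12)\lambda\le\frac12-\frac9{16}<0$. By (18) and $\lambda\le3/8$,

$$\ell(q)=\tfrac12+\tfrac\lambda2+j\lambda^2\le\tfrac12+\tfrac1\pi+\tfrac\lambda2-\tfrac{\lambda^2}4<0.98.$$

For $d=2j$ with $j\ge4$, the tangent is $\ell(y)=\frac12+\lambda+2(j-1)\lambda(y-\frac12)$. So $\ell(0)=\frac12-(j-2)\lambda\le\frac12-\frac{35}{64}<0$. By (18) and $\lambda\le35/128$,

$$\ell(q)=\tfrac12+\lambda+(j-1)\lambda^2\le\tfrac12+\tfrac1\pi+\lambda-\tfrac54\lambda^2<0.999.$$

**The case $d=6$.** Here $q=3/5$ and $g(y):=T(y)/y=10y-20y^2+15y^3-4y^4$. On $[0,3/5]$ we have $g''\le-3$. Also $g(2/5)=1.6576$ and $g'(2/5)=0.176$. Hence $g\le1.6576+0.176^2/6<5/3=1/q$ on this interval. ∎
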